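# Evaluating dynamic treatment effects over many periods: a necessary and sufficient rate condition for double machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mean potential outcome under a treatment sequence of arbitrary length when propensity scores and nested conditional means are fitted by machine learning. Bodory, Huber, and Lafférs (2020) prove $\sqrt n$-asymptotic normality for two periods under three product rate conditions, and later work uses one product per period. By measuring errors over windows of consecutive periods, we reach the same conclusion under a weaker condition, with constants free of the number of periods. For bounded outcomes and a bounded intensity of treatment switches, we determine the minimax rate however the errors grow with the window length. This gives a necessary and sufficient condition for efficient inference. Standard double machine learning can miss the minimax rate by a power of $n$, while a version that updates the nested means on a coarser grid attains it. The grid can be chosen from the data if propensity errors grow with an exponent above $1/2$ in the window length. For exponents below $1/2$, no estimator can adapt.

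## 1 Introduction

Many policy questions concern a treatment that is kept up over time, such as attending a training program week after week or taking a drug every day. Administrative and medical records follow treatments and confounders at high frequency, so the number of periods $T$ can be large. Controlling for the confounders then requires many fitted models, each with its own error. We ask how accurate these models must be for valid inference.

For $T=2$, Theorem 1 of Bodory, Huber, and Lafférs (2020), henceforth BHL, shows that double machine learning (DML, Chernozhukov et al., 2018) is $\sqrt n$-consistent and asymptotically normal if three products of estimation errors are $o(n^{-1/2})$. This paper proves their conclusion for any $T$, which may grow arbitrarily fast with $n$, provided the probability of following the whole sequence stays bounded away from zero. Our rate condition lets errors in different periods cancel. It also covers a new version of the estimator, which keeps the propensity scores of all periods but updates the nested conditional means only occasionally. The result carries over to weighted effects.

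Our main contribution is an exact description of what such rate conditions can achieve. Given any bounds on the errors as functions of the window length, we find the minimax estimation error, up to constants that depend neither on those bounds nor on $n$ or $T$. Two examples show the gain.

- Suppose both errors grow like the square root of the window length and reach $n^{-0.3}$ over the whole horizon. Summing per-period products requires $T=o(n^{1/5})$. Our condition holds for every $T$.
- In an example with $T\asymp n$, standard DML has a bias of order $n^{-0.4}$. The new estimator has bias $O(n^{-0.55})$ and is efficient.

We also give a data-driven choice of the updating times and show where such adaptation becomes impossible.

Identification of dynamic treatment effects is due to Robins (1986); see Bang and Robins (2005) for the doubly robust score. The closest results concern fixed $T$. Luedtke et al. (2017) and Rotnitzky, Robins, and Babino (2017) express the bias as a sum of per-period products, and Bradic, Ji, and Zhang (2024) accordingly need only two of the three BHL products. Chernozhukov, Newey, Singh, and Syrgkanis (2022) instead pair cumulative weights with one-step regression errors. These two pairings are extreme cases of our bound. In continuous time, Rytgaard, Gerds, and van der Laan (2022) obtain efficiency with sufficiently regular learners. Ying (2023) explains why total variation bounds can be unrealistic there and directly assumes a negligible remainder.

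Sofrygin et al. (2019) and Adams, Saria, and Rosenblum (2020) study coarsening of the data, which can change the estimand. We coarsen only the outcome adjustment, which does not. Methods that exploit smoothness or known function classes, such as Liu et al. (2017) and Gu et al. (2026), use information that we do not assume.

Our notion of optimality is the structure-agnostic one of Balakrishnan, Kennedy, and Wasserman (2023), applied to static treatments by Jin and Syrgkanis (2024). Several tools are borrowed. Bounding an integral by repeated splitting goes back to Young (1936). Sparse sequences of scales come from Oskolkov (1977) and Janson (1981), the dyadic variance recursion from Peligrad and Utev (2005), and hiding labels in fine covariate cells from Robins and Ritov (1997). Our choice of grid resembles the sparse sampling of noisy prices discussed by Zhang, Mykland, and Aït-Sahalia (2005).

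Section 2 sets up the model. Section 3 gives the estimator and its limit distribution, and Section 4 treats weighted effects. Section 5 derives the minimax rate, Section 6 addresses adaptation, and Section 7 closes the paper.

## 2 Dynamic treatment effects with many periods and their identification

We observe $n$ independent copies of $W=(X_0,D_1,X_1,\dots,X_{T-1},D_T,Y)$, with covariates $X_t$, discrete treatments $D_t$, and outcome $Y$. Put $X_T=Y$ and $\underline X_t=(X_0,\dots,X_t)$. Fix a sequence $\underline d_T=(d_1,\dots,d_T)$ with potential outcome $Y(\underline d_T)$. Treatment effects are differences of means of such outcomes, so we consider one sequence.

Let $R_t=1\{D_1=d_1,\dots,D_t=d_t\}$ and
$$p_t=\Pr(D_t=d_t\mid R_{t-1}=1,\underline X_{t-1}),\qquad G_t=p_1\cdots p_t,$$
with $R_0=G_0=1$. The first assumption excludes unobserved confounding.

**Assumption 1 (sequential conditional independence):**
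$Y=Y(\underline d_T)$ if $R_T=1$, and $Y(\underline d_T)\perp D_t\mid R_{t-1}=1,\underline X_{t-1}$ for all $t$.

The second keeps the inverse probability weights bounded. For fixed $T$, it amounts to the usual lower bound on each propensity score.

**Assumption 2 (common support for the whole sequence):**
$G_T\ge\epsilon$ for all covariate values, where $\epsilon>0$ is a constant.

Let $P^*$ be the law of $\underline X_T$ obtained by drawing each $X_t$ from its distribution given $R_t=1$ and $\underline X_{t-1}$. We write $E^*$ for its expectation, $\|\cdot\|_q$ for the $L^q(P^*)$ norm, and $\|\cdot\|=\|\cdot\|_2$. Iterated expectations give
$$E[R_tZ]=E^*[G_tZ]\quad\text{for integrable functions $Z$ of }\underline X_t.\tag{1}$$
Under Assumptions 1 and 2, $E[Y(\underline d_T)]$ equals $\Psi=E^*[Y]$ (Robins, 1986). The nested conditional means are $\mu_t=E^*[Y\mid\underline X_{t-1}]$, so that $\mu_{T+1}=Y$ and $\mu_t=E[\mu_{t+1}\mid R_t=1,\underline X_{t-1}]$. The efficient influence function is $\psi_0-\Psi$, where
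$$\psi_0=\mu_1+\sum_{t=1}^T\frac{R_t}{G_t}(\mu_{t+1}-\mu_t).$$
We denote its variance, the efficiency bound, by $\sigma^2$.

## 3 Estimation of the counterfactual with cross-fitting on a time grid

A *window* $I=[s,t]$ is the set of periods $s,\dots,t$. A *grid* $\Pi$ is a partition of $[1,T]$ into windows, which we call blocks. Given fitted functions $\hat p_t$ and $\hat\mu_t$ of $\underline X_{t-1}$, put $\hat G_t=\hat p_1\cdots\hat p_t$, $\hat\mu_{T+1}=Y$, and $\Delta_{[s,t]}=\hat\mu_{t+1}-\hat\mu_s$. Our score is
$$\hat\psi=\hat\mu_1+\sum_{[s,t]\in\Pi}\frac{R_t}{\hat G_t}\Delta_{[s,t]}=m_1+\sum_{t=1}^T\frac{R_t}{\hat G_t}(m_{t+1}-m_t).\tag{2}$$
Here $m_{T+1}=Y$, and $m_t=\hat\mu_s$ if $s$ is the first period of the block containing $t$. The *full grid*, whose blocks are single periods, gives the standard DML score.

**Algorithm 1: Estimation of $\Psi$**

1. Divide the sample into a fixed number $K\ge2$ of folds of equal size.
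2. For each fold, use the other folds to fit all $\hat p_t$ and $\hat\mu_t$ and to choose a grid.
3. Evaluate (2) at each observation $i$ of the fold, which gives $\hat\psi_i$.
4. Report the mean $\hat\Psi$ and the variance $\hat\sigma^2$ of $\hat\psi_1,\dots,\hat\psi_n$.

We measure the quality of the fits on a window $I=[s,t]$ by
$$e(I)=\Big\|\prod_{v\in I}\hat p_v-\prod_{v\in I}p_v\Big\|,\qquad f(I)=\big\|E^*[\Delta_I\mid\underline X_{s-1}]\big\|.$$
Thus $e([t,t])=\|\hat p_t-p_t\|$ and $f([t,T])=\|\hat\mu_t-\mu_t\|$. The quantity $f([t,t])$ is the error of $\hat\mu_t$ as a regression of $\hat\mu_{t+1}$.

Window errors can be far smaller than sums of per-period errors. For instance, suppose $\hat p_t$ uses only training data recorded up to $D_t$. Let $\bar p_t$ be its conditional mean given the training data recorded before $D_t$. Telescoping the product and using orthogonality of martingale differences gives
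$$\big(E\,e(I)^2\big)^{1/2}\le\sum_{t\in I}\big(E\|\bar p_t-p_t\|^2\big)^{1/2}+\Big(\sum_{t\in I}E\|\hat p_t-p_t\|^2\Big)^{1/2}.$$
Only the bias of the learner accumulates linearly.

For a window that is a union of blocks, define $B$ recursively. Set $B(\emptyset)=0$, and let $B([s,t])$ be the smallest of the following numbers:

- **(i)** $B([s,k-1])+e([s,k])\,f([k,t])+B([k+1,t])$, where $\{k\}\subset[s,t]$ is a block;
- **(ii)** $B([s,k-1])+e([s,k-1])\,f([k,t])+B([k,t])$, where $s<k\le t$ and a block starts at $k$;
- **(iii)** $e([s,t])\,\|\Delta_{[s,t]}\|$, if $[s,t]$ is a block.

Fix $q>2$, $C<\infty$, and a sequence $\delta_n\to0$. Both $T$ and the set of laws $\mathcal P_n$ may depend on $n$.

**Assumption 3 (moments and accuracy of the fits):**
For every $P\in\mathcal P_n$, condition (a) holds, and with probability at least $1-\delta_n$ conditions (b)–(d) hold in every fold.

- (a) $\|Y\|_q\le C$.
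- (b) $0<\hat p_t\le1$, $\hat G_T\ge\epsilon$, and $\|\hat\mu_t\|<\infty$ for all $t$.
- (c) $\big\|\max_t|\hat G_t-G_t|\big\|\le\delta_n$ and $E^*\sum_{t=1}^T(2-p_t-\hat p_t)(m_t-\mu_t)^2\le\delta_n^2$.
- (d) $B([1,T])\le\delta_nn^{-1/2}$.

Condition (c) asks only for consistency. The rate condition is (d).

**Theorem 1**
Under Assumptions 1–3, uniformly over $\mathcal P_n$,
$$\sqrt n(\hat\Psi-\Psi)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_0(W_i)-\Psi\}+o_P(1),\qquad\hat\sigma^2=\sigma^2+o_P(1).$$
If $\sigma$ is bounded away from zero, then $\sqrt n(\hat\Psi-\Psi)/\hat\sigma\to N(0,1)$ uniformly over $\mathcal P_n$.

Appendix A.1 contains the proof. On the full grid, always taking $k=s$ or always taking $k=t$ in (i) gives
$$B([1,T])\le\min\Big\{\sum_t\|\hat p_t-p_t\|\,\|\hat\mu_t-\mu_t\|,\ \sum_t\|\hat G_t-G_t\|\,f([t,t])\Big\}.\tag{3}$$
These are the two known pairings. By (1), $\|Z\|_r^r\le E[R_T|Z|^r]/\epsilon$. For $T=2$, Assumption 4 of BHL therefore implies our Assumptions 2 and 3 after a change of constants, so Theorem 1 contains their theorem.

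## 4 Evaluation of weighted effects

Let $S$ be an observed subgroup indicator with $\Pr(S=1)\ge\epsilon$ and $S\perp Y(\underline d_T)\mid X_0$, and put $g=\Pr(S=1\mid X_0)$. The mean potential outcome in the subgroup is $\Psi^S=E[g\mu_1]/\Pr(S=1)$. Following BHL, we cross-fit an estimate $\hat g$ with values in $[0,1]$ and set
$$\hat\Psi^S=\sum_i\{\hat g_i(\hat\psi_i-\hat\mu_{1i})+S_i\hat\mu_{1i}\}\Big/\sum_iS_i.$$
One additional product suffices for any $T$.

**Assumption 4 (accuracy of the weights):**
For every $P\in\mathcal P_n$, with probability at least $1-\delta_n$, the errors $\|\hat g-g\|$ and $\|\hat\mu_1-\mu_1\|$ are at most $\delta_n$ in every fold, and their product is at most $\delta_nn^{-1/2}$.

**Theorem 2**
Under Assumptions 1–4, $\hat\Psi^S$ is asymptotically linear, uniformly over $\mathcal P_n$, with influence function $\{g(\psi_0-\mu_1)+S(\mu_1-\Psi^S)\}/\Pr(S=1)$.

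Appendix A.2 contains the proof. This influence function accounts for the estimation of $\Pr(S=1)$.

## 5 The minimax rate

We now regard the fits as given, for instance by an independent sample. Fix $\lambda\ge1$, $C\ge6$, and $c\in(0,1]$, and let $T=2^J\ge4\lambda$. Each covariate space contains a copy of $\mathbb R$. For each *level* $j=0,\dots,J$, let $\Pi_j$ be the grid of $2^j$ equal blocks. A *profile* is a list of positive numbers $(e_j,f_j)_{j=0}^J$ with
$$e_{j+1}\le e_j\le2e_{j+1},\qquad f_{j+1}\le f_j\le2f_{j+1},\qquad e_j\le\lambda2^{-j},\qquad f_0\le1.\tag{4}$$

**Assumption 5 (error profile):**

- (a) The fits satisfy $1-\lambda/T\le\hat p_t\le1$ and $|\hat\mu_t|\le C$.
- (b) The law satisfies $p_t\ge1-\lambda/T$, $|Y|\le C$, and $\sigma\ge c$.
- (c) $e(I)\le e_j$ and $f(I)\le f_j$ for all $j$ and all windows with $|I|\le T2^{-j}$.

Condition (b) bounds the intensity of leaving the sequence and implies Assumption 2 with $\epsilon=4^{-\lambda}$. The first three restrictions in (4) cost nothing. Both $e(\cdot)$ and $f(\cdot)$ are subadditive over adjacent windows, so the largest actual errors at each length always satisfy them.

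Call levels $j<k$ *separated* if each of the four monotone sequences $e_i$, $f_i$, $2^ie_i$, $2^if_i$ changes by a factor of at least two between $i=j$ and $i=k$. Define
$$\Gamma_\ell=\max_{\mathcal J}\sum_{j\in\mathcal J}2^je_jf_j,\qquad\Phi_\ell=\min_{j\le\ell}2^{j/2}e_j,\qquad\rho=\max_{0\le\ell\le J}\min\{\Gamma_\ell,\Phi_\ell\},$$
where $\mathcal J$ runs over the sets of pairwise separated levels in $\{0,\dots,\ell\}$. Here $\Gamma_\ell$ is the price of using the fitted means down to level $\ell$, and $\Phi_\ell$ is the price of ignoring finer information.

Let $\mathcal R=\sup_{\hat p,\hat\mu}\inf_{\tilde\Psi}\sup_PE|\tilde\Psi-\Psi|$, where the suprema are subject to Assumption 5. The infimum is over all estimators, which may use the fits and the profile. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\lambda$ and $C$.

**Theorem 3**

- (a) For every $n$, $T$, and profile, $\mathcal R\asymp n^{-1/2}+\rho$. Algorithm 1 attains this rate on one of the grids $\Pi_j$.
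- (b) Let $T$ and the profile vary with $n$, with $e_0,f_0\to0$. An estimator with $\sqrt n(\tilde\Psi-\Psi)/\sigma\to N(0,1)$, uniformly under Assumption 5, exists if and only if $\sqrt n\rho\to0$. In that case the conclusions of Theorem 1 hold for suitable grids $\Pi_j$.

Appendix A.3 contains the proof. As an illustration, consider the *power profiles*
$$e_j=\min\{\bar e\,2^{-aj},2^{-j}\},\qquad f_j=\bar f\,2^{-bj},\qquad a,b\in[0,1],\quad\bar e,\bar f\in(0,1].$$
Table 1 reports their rates, which are computed in Appendix A.5.

**Table 1: Order of $\rho$ for power profiles (constants depend on $a$ and $b$)**

| exponents | order of $\rho$ |
|---|---|
| $a+b>1$ or $\max\{a,b\}=1$ | $\bar e\bar f$ |
| $a+b=1$, $\ 1/2<a<1$ | $\bar e\bar f\log(2\min\{T,1/\bar e,1/\bar f\})$ |
| $a+b=1$, $\ 0<a\le1/2$ | $\min\{\bar e\bar f\log(2\min\{T,1/\bar e\}),\ \bar e\}$ |
| $a+b<1$, $\ a>1/2$ | $\min\{\bar e\bar fT^{1-a-b},\ \bar e^{\,b/(1-a)}\bar f,\ \bar e\bar f^{\,(2a-1)/(1-2b)}\}$ |
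| $a+b<1$, $\ a\le1/2$ | $\min\{\bar e\bar fT^{1-a-b},\ \bar e^{\,b/(1-a)}\bar f,\ \bar e\}$ |

The first example of the introduction has $a=b=1/2$. There (3) gives $\bar f\min\{1,\bar e\sqrt T\}$, while $\rho\lesssim\bar e\bar f\log(2/\bar e)$ for every $T$.

The second has $a=3/4$, $b=0$, $\bar e=n^{-0.45}$, $\bar f=n^{-0.2}$, and $T\asymp n$. Then $\rho\asymp\bar e\bar f^{1/2}=n^{-0.55}$. Appendix A.5 exhibits fits and a law with this profile for which the full grid has bias of order $n^{-0.4}$. A sharper analysis of standard DML therefore could not attain the minimax rate.

## 6 Data-driven choice of the grid

The true nested means form a $P^*$-martingale, so their expected sum of squared increments is at most $C^2$ on every grid. A much larger value for the fitted means signals that the grid is too fine.

**Algorithm 2: Choice of the grid in step 2 of Algorithm 1, for given fits**

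1. For $j\le\bar J=\min\{J,\lceil2\log_2n\rceil\}$, let $Q_j=\sum_{I\in\Pi_j}\Delta_I^2$.
2. Let $\hat U_j$ be the average of $R_T\min\{Q_j,n^{3/4}\}$ over the other folds.
3. Use $\Pi_{\hat\ell}$, where $\hat\ell$ is the largest $\ell\le\bar J$ such that $\hat U_j\le18C^2$ for all $j\le\ell$.

The level $\hat\ell$ exists because $Q_0\le4C^2$. The rule does not use the profile.

**Theorem 4**

- (a) Suppose Assumption 5 holds and $e_{j+1}\le2^{-a}e_j$ for all $j$ and some fixed $a>1/2$. With Algorithm 2, $E|\hat\Psi-\Psi|\lesssim n^{-1/2}+\rho$, with a constant that also depends on $a$. If $e_0$, $f_0$, and $\sqrt n\rho$ tend to zero, the conclusions of Theorem 1 hold.
- (b) For each $a\in[0,1/2)$ there are sequences of horizons and fits, and two sequences of power profiles with exponents $(a,0)$, with the following property. For both profiles, $e_0$, $f_0$, and $\sqrt n\rho$ tend to zero, yet no estimator is uniformly $\sqrt n$-consistent over the union of the two models.

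Appendix A.4 contains the proof.

## 7 Conclusion

We extended the BHL limit theorem to any number of periods under a weaker rate condition. For error bounds that depend on the window length, we characterized when efficient inference is possible, and showed that reaching this limit can require a coarser outcome adjustment. The gains in rate over (3) concern growing $T$, and optimality is established under Assumption 5. Sharp rates for bounds that also depend on the position of a window remain open, as does adaptation at the exponent $1/2$.

# Appendices

## A Proofs

### A.1 Proof of Theorem 1

In the first two lemmas, the fits and the grid are fixed and Assumptions 2 and 3(a)–(b) hold. Write $r_t=G_t/\hat G_t$, which is a function of $\underline X_{t-1}$, and $r_0=1$.

**Lemma 1 (bias).** For every function $u(X_0)$ with values in $[0,1]$, we have $|E[u(\hat\psi-\mu_1)]|\le B([1,T])/\epsilon$.

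*Proof.* Let $\beta(s,t)=\sum_{v=s}^tE^*[u(r_v-r_{v-1})(m_{t+1}-m_v)]$. By (1) and $E[u\mu_1]=E^*[uY]$,
$$E[u(\hat\psi-\mu_1)]=\sum_{t=1}^TE^*[u(r_t-1)(m_{t+1}-m_t)]=\beta(1,T).\tag{A.1}$$
Moreover,
$$r_t-r_{s-1}=\frac{G_{s-1}}{\hat G_t}\Big(\prod_{v=s}^tp_v-\prod_{v=s}^t\hat p_v\Big),\qquad\text{so}\qquad\|r_t-r_{s-1}\|\le e([s,t])/\epsilon.\tag{A.2}$$

Let $[s,t]$ be a union of blocks, one of which starts at $k$. For $v\le k$ we have $m_{t+1}-m_v=(m_k-m_v)+\Delta_{[k,t]}$. Hence
$$\begin{aligned}\beta(s,t)&=\beta(s,k-1)+E^*[u(r_k-r_{s-1})\Delta_{[k,t]}]+\beta(k+1,t)\\&=\beta(s,k-1)+E^*[u(r_{k-1}-r_{s-1})\Delta_{[k,t]}]+\beta(k,t).\end{aligned}$$
In both middle terms, $\Delta_{[k,t]}$ may be replaced by its conditional mean given $\underline X_{k-1}$. If $[s,t]$ is itself a block, then $\beta(s,t)=E^*[u(r_t-r_{s-1})\Delta_{[s,t]}]$.

These three identities correspond to rules (i)–(iii). The Cauchy–Schwarz inequality, (A.2), and induction on the length of the window give $|\beta(s,t)|\le B([s,t])/\epsilon$. ∎

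**Lemma 2 (moments).** We have $E|\psi_0|^q\le(6C/\epsilon)^q$. Under Assumption 3(c), $E(\hat\psi-\psi_0)^2\le C'(\delta_n^2+\delta_n^{2-4/q})$, where $C'$ depends only on $C,q,\epsilon$.

*Proof.* Let $w_t=R_t/G_t$ and $\hat w_t=R_t/\hat G_t$. Each sequence rises from 1 to at most $1/\epsilon$ and may then drop to zero. Its total variation is therefore at most $2/\epsilon$. Summation by parts gives
$$\hat\psi=\hat w_TY+\sum_{t=1}^T(\hat w_{t-1}-\hat w_t)m_t,\tag{A.3}$$
and likewise for $\psi_0$. Thus $|\psi_0|\le(3/\epsilon)\max_{t\le T+1}R_{t-1}|\mu_t|$. Splitting according to the first $t$ with $|\mu_t|>x$ and applying (1) shows that
$$P\big(\max_tR_{t-1}|\mu_t|>x\big)\le P^*\big(\max_t|\mu_t|>x\big).$$
Doob's inequality $\|\max_t|\mu_t|\|_q\le2\|Y\|_q$ proves the first claim.

For the second claim, write $\hat\psi-\psi_0=F_1+F_2$, where
$$F_1=\sum_t(\hat w_{t-1}-\hat w_t)(m_t-\mu_t),\qquad F_2=\sum_t(\hat w_t-w_t)(\mu_{t+1}-\mu_t).$$
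Note that $|\hat w_t-\hat w_{t-1}|\le R_{t-1}(1\{D_t\ne d_t\}+1-\hat p_t)/\epsilon$. By Cauchy–Schwarz and (1),
$$EF_1^2\le\frac2\epsilon E\sum_t|\hat w_t-\hat w_{t-1}|(m_t-\mu_t)^2\le\frac2{\epsilon^2}E^*\sum_t(2-p_t-\hat p_t)(m_t-\mu_t)^2.$$
The terms of $F_2$ are orthogonal by (1). Put $\bar G=\max_t|\hat G_t-G_t|$. Hölder's inequality and $\bar G\le1$ give
$$EF_2^2\le\epsilon^{-3}E^*\Big[\bar G^2\sum_t(\mu_{t+1}-\mu_t)^2\Big]\le\epsilon^{-3}\|\bar G\|^{2-4/q}\Big\|\sum_t(\mu_{t+1}-\mu_t)^2\Big\|_{q/2}.$$
By Burkholder's inequality, the last norm is at most a constant depending on $q$ times $\|Y\|_q^2$. ∎

**Completion of the proof.** Fix a fold and condition on the others. When Assumption 3(b)–(d) holds for this fold, the sum of $n^{-1/2}(\hat\psi_i-\psi_0(W_i))$ over the fold has mean at most $\delta_n/\epsilon$ in absolute value, by Lemma 1. Its variance is $o(1)$ by Lemma 2. Chebyshev's inequality gives the expansion.

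Lemma 2 also gives $n^{-1}\sum_i(\hat\psi_i-\psi_0(W_i))^2=o_P(1)$. So $\hat\sigma$ differs by $o_P(1)$ from the sample standard deviation of the $\psi_0(W_i)$. Their $q$th moments are uniformly bounded, so the law of large numbers and Lyapunov's central limit theorem apply along every sequence $P_n\in\mathcal P_n$. ∎

### A.2 Proof of Theorem 2

The summand in the numerator of $\hat\Psi^S$ differs from $g(\psi_0-\mu_1)+S\mu_1$ by
$$\hat g(\hat\psi-\psi_0)+(S-\hat g)(\hat\mu_1-\mu_1)+(\hat g-g)(\psi_0-\mu_1).$$
Use $E[\psi_0\mid X_0]=\mu_1$ and Lemma 1 with $u=\hat g$. The three terms have means bounded in absolute value by $B([1,T])/\epsilon$, by $\|\hat g-g\|\|\hat\mu_1-\mu_1\|$, and by zero. Their second moments tend to zero by Lemma 2, Assumption 4, and Hölder's inequality. As in A.1, their sample average is $o_P(n^{-1/2})$. Subtracting $\Psi^S\sum_iS_i$ from the numerator and using $n^{-1}\sum_iS_i=\Pr(S=1)+o_P(1)$ proves the claim. ∎

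### A.3 Proof of Theorem 3

Write $x_j=2^{j/2}e_j$, $y_j=2^{j/2}f_j$, and $A_j=x_jy_j$. By (4), $x_{j+1}/x_j\in[2^{-1/2},2^{1/2}]$ and $A_{j+1}\le2A_j$. Hence $\Gamma_\ell\le\Gamma_{\ell+1}\le3\Gamma_\ell$.

Let $\ell^*$ be the largest level with $\Gamma_\ell\le\Phi_\ell$, which exists because $f_0\le1$. Put $\ell^+=\min\{\ell^*+1,J\}$. Since $\Phi_\ell$ is nonincreasing,
$$\Gamma_{\ell^*}\le\rho\le3\Gamma_{\ell^*},\qquad\Gamma_{\ell^+}\le3\rho,\qquad\Phi_{\ell^+}\le3\rho\ \text{ if }\ell^+<J.\tag{A.4}$$

**Lemma 3 (bias on dyadic grids).** Under Assumption 5, let $V_\ell^2=\sum_{I\in\Pi_\ell}\|\Delta_I\|^2$, and let $B_\ell$ be $B([1,T])$ for the grid $\Pi_\ell$. Then:

- (a) $V_\ell\le2C+\sqrt2\sum_{i\le\ell}y_i$;
- (b) $\Phi_\ell\sum_{i\le\ell}y_i\le168\,\Gamma_\ell$;
- (c) $B_\ell\lesssim x_\ell+\Gamma_\ell x_\ell/\Phi_\ell$ for all $\ell$, and $B_J\lesssim\Gamma_J$.

*Proof.* (a) Let a block of $\Pi_{i-1}$ have first half $I'$ and second half $I''$. Conditioning at the start of $I''$ gives $|E^*[\Delta_{I'}\Delta_{I''}]|\le\|\Delta_{I'}\|f_i$. Expanding squares and summing gives $V_i^2\le V_{i-1}^2+\sqrt2\,y_iV_i$. Hence $V_i\le V_{i-1}+\sqrt2\,y_i$, and $V_0\le2C$.

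(b) Start at level 0 and repeatedly move to the first later level, not exceeding $\ell$, that is separated from the current one. When there is none, make a final move to $\ell$, possibly of length zero. Call the range $[j,k]$ of a move a *stretch*. The starting levels are pairwise separated, so
$$\sum_{\text{stretches }[j,k]}(A_j+A_k)\le3\Gamma_\ell.\tag{A.5}$$

In a stretch with $k>j$, level $k-1$ is not separated from $j$. By (4), one of $e_i$, $f_i$, $2^ie_i$, $2^if_i$ therefore varies by a factor of at most four on the stretch. In each of the four cases,
$$\max_{j\le i\le k}A_i\le2^k\min\{e_kf_j,e_jf_k\}\le4(A_j+A_k),\tag{A.6}$$
where the first inequality follows from monotonicity.

If this sequence is $f_i$ or $2^if_i$, then $y_i$ is within a factor of four of a geometric sequence with ratio $2^{\pm1/2}$. On the stretch we then have $\sum y_i\le14\max y_i$. If it is $e_i$ or $2^ie_i$, the same argument gives $\sum1/x_i\le14/\Phi_\ell$. As $y_i=A_i/x_i$ and $x_i\ge\Phi_\ell$, both cases give $\Phi_\ell\sum y_i\le14\max A_i$ on the stretch. Now apply (A.6) and (A.5).

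(c) Take a stretch $[j,k]$. Use rule (ii) to cut each block of $\Pi_j$ into blocks of $\Pi_k$, one at a time. Working from the left costs at most $e_kf_j$ per cut, and working from the right costs at most $e_jf_k$. There are fewer than $2^k$ cuts in total. By (A.6) and (A.5),
$$B_\ell\le12\,\Gamma_\ell+\sum_{I\in\Pi_\ell}B(I).$$
Rule (iii) and Cauchy–Schwarz bound the last sum by $x_\ell V_\ell$, to which (a) and (b) apply. If $\ell=J$, rule (i) bounds it by $A_J\le\Gamma_J$. ∎

**Upper bound.** If $\ell^+=J$, take $\ell=J$. Otherwise take $\ell\le\ell^+$ with $x_\ell=\Phi_{\ell^+}$, so that $x_\ell=\Phi_\ell$. Lemma 3(c) and (A.4) give $B_\ell\lesssim\rho$. By (A.3), $|\hat\psi|\le3C/\epsilon$. Lemma 1 then yields $E|\hat\Psi-\Psi|\lesssim n^{-1/2}+\rho$.

**Sufficiency in (b).** We first check Assumption 3(c). Comparing each period with the end of its block in $\Pi_{\min\{k,J\}}$ gives, for all $k\ge0$,
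$$\big\|\max_t|\hat G_t-G_t|\big\|\le2^{k/2}e_0+\lambda2^{-k}.$$
The left side therefore tends to zero with $e_0$. On the grid $\Pi_\ell$, orthogonality of martingale increments gives
$$E^*\sum_t(2-p_t-\hat p_t)(m_t-\mu_t)^2\le2\lambda\big(f_0^2+C^22^{-\ell}1\{\ell<J\}\big).\tag{A.7}$$

Now replace the level chosen above by $\ell'=\min\{\ell+k_n,J\}$. Then $\Gamma_{\ell'}\le3^{k_n}\Gamma_\ell$. If $\ell'<J$, we also have $x_{\ell'}\le2^{k_n/2}x_\ell$ and $\Phi_{\ell'}\ge2^{-k_n/2}x_\ell$. Hence $B_{\ell'}\lesssim6^{k_n}\rho$. Let $k_n\to\infty$ so slowly that $6^{k_n}\sqrt n\rho\to0$. Assumption 3 then holds uniformly, and Theorem 1 applies.

The lower bound starts from a construction at a single time scale.

**Lemma 4 (one time scale).** Let $N\le T/4$ be a power of two, $0<\eta\le1/(8N)$, and $0<\gamma\le1/2$. There are fits and laws $P_z$, $z\in\{-1,1\}^N$, with constant $X_0$ and average $\bar P=2^{-N}\sum_zP_z$, such that
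$$\Psi(P_z)=0,\qquad\Psi(\bar P)\le-\sqrt N\gamma\eta/16.$$
Under each $P_z$ and under $\bar P$, Assumption 5(a)–(b) holds with $\lambda=c=1$ and $C=6$, and every window $I=[s,t]$ with $|I|\le hT$ satisfies
$$e(I)\le4\eta\min\{1,Nh\}+6\eta\gamma\sqrt{Nh}\;1\{Nh\ge1\},\tag{A.8}$$
$$|E^*[\Delta_I\mid\underline X_{s-1}]|\le5\gamma N^{-1/2}\min\{1,Nh\}.\tag{A.9}$$
Under $P_z$, the second term in (A.8) can be dropped.

*Proof.* **Construction.** Put $\pi=1-1/(2T)$ and
$$\hat p_t=\pi,\qquad\hat\mu_t=N^{-1/2}\sum_{v=1}^{t-1}X_v,\qquad Y=\hat\mu_T+\xi,$$
where $\xi$ is an independent random sign. Once a unit leaves the sequence, all its later variables, including $Y$, are set to fixed values, with zero for covariates and outcome.

Divide time into $N$ *rounds*, each with four quarters of $L=T/(4N)$ periods. A round is *active* if $|\hat\mu_s|\le3$ at its first period $s$. We set $X_t=0$ for $t<T$ and $p_t=\pi$, except as follows in an active round $k$.

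1. In the first quarter, at most one $X_t$ is nonzero, and each period is selected with probability $1/(2L)$. The nonzero value is a sign with mean $\gamma z_k$. Let $Z_1\in\{-1,0,1\}$ be the sum over the quarter.
2. In the second quarter, $p_t=\pi\exp(z_k\eta/L)$.
3. The third quarter is an independent copy of the first with mean $-\gamma z_k$. Its sum is $Z_2$.
4. In the fourth quarter, $p_t=\pi\exp(-z_k\eta/L)$.

Since $\eta/L\le1/(2T)$, all $p_t$ lie in $[1-1/T,1]$. Under $\bar P$ they are posterior averages of these values, so they obey the same bounds. On possible histories, $|\hat\mu_t|\le5$ and $|Y|\le6$; we set $\hat\mu_t=0$ on all others. The sign $\xi$ ensures $\sigma\ge1$. Under $P_z^*$, each round has conditional mean zero, so $\Psi(P_z)=0$.

**The mean under $\bar P$.** At the start of round $k$, the label $z_k$ is uniform given the past. All active rounds therefore have the same conditional law under $\bar P^*$.

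Put $\tau=\tanh\eta\in[\eta/2,\eta]$. The variable $Z_1$ is symmetric. For a unit that still follows the sequence after the second quarter, the posterior of $z_k$ is proportional to $(1+\gamma z_kZ_1)(1+\tau z_k)$. Hence
$$-E^*[Z_1+Z_2]=\frac\gamma2E^*\frac{\tau+\gamma Z_1}{1+\tau\gamma Z_1}=\frac{\gamma\tau}4\Big(1+\frac{1-\gamma^2}{1-\tau^2\gamma^2}\Big)\in\Big[\frac{\gamma\eta}8,\frac{\gamma\eta}2\Big].$$
A sum of $N$ independent copies of $(Z_1+Z_2)/\sqrt N$ has variance at most 2 and mean at most 1 in absolute value. By Kolmogorov's maximal inequality, all rounds are active with probability at least $1/2$. The expected number of active rounds is thus at least $N/2$, which gives the bound on $\Psi(\bar P)$.

**Window errors.** Split $I$ into at most two incomplete rounds and $k\le Nh$ complete ones. Always $|\log(p_t/\pi)|\le\eta/L$, and $|E^*[X_t\mid\underline X_{t-1}]|\le\gamma/L$ for $t<T$. Each of these quantities is nonzero in at most $2L$ periods per round. The incomplete rounds therefore contribute at most $4\eta\min\{1,Nh\}$ to (A.8) and $4\gamma N^{-1/2}\min\{1,Nh\}$ to (A.9). The complete rounds add at most $k\gamma\eta/(2\sqrt N)$ to (A.9). Since $k\eta\le\min\{1,Nh\}$, this proves (A.9).

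Let $H$ be the product of $p_t/\pi$ over a round. It equals 1 under $P_z$ and in inactive rounds. In an active round under $\bar P$, Bayes' rule gives
$$H=\frac{1+\tau\gamma Z_1}{1+\tau\theta},\qquad\theta=\frac{\gamma(Z_1-Z_2)}{1-\gamma^2Z_1Z_2}.$$
As $|\theta|\le2\gamma$, we have $|H-1|\le4\eta\gamma$.

The probability of following the sequence through the first round is $\pi^{4L}$ for every $z$, so (1) gives $E^*H=1$. Every later round also has conditional mean one given the past. The product over $k$ rounds thus has mean one and variance at most
$$(1+16\eta^2\gamma^2)^k-1\le32k\eta^2\gamma^2.$$
Subadditivity of $e(\cdot)$ proves (A.8). ∎

**Combining the scales.** Let $\ell=\min\{\ell^*,J-2\}$ and $\Gamma=\Gamma_\ell$, so that $\rho/27\le\Gamma\le\Phi_\ell$. Let $\mathcal J$ attain $\Gamma$. Separation and (4) give $\sum_{j\in\mathcal J}(2^je_j/\lambda)^2\le4/3$. We can therefore choose probabilities $\omega_j$, $j\in\mathcal J$, with
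$$\omega_j\ge\tfrac13\max\{(2^je_j/\lambda)^2,\ A_j/\Gamma\}.$$

Let $X_0$ be uniform on $[j,j+1)$ with probability $\omega_j$. In that group, use Lemma 4 with
$$N=2^j,\qquad\eta_j=\kappa e_j/\sqrt{\omega_j},\qquad\gamma_j=\kappa y_j/\sqrt{\omega_j},\qquad\kappa=1/(20\lambda).$$
These choices are allowed. First, $2^j\eta_j\le\sqrt3\kappa\lambda<1/8$. Second, $y_j=A_j/x_j\le A_j/\Gamma\le(A_j/\Gamma)^{1/2}$, so $\gamma_j\le\sqrt3\kappa<1/2$.

Divide each interval $[j,j+1)$ into $M$ equal cells. For an assignment $\zeta$ of label vectors to cells, let $P_\zeta$ use the corresponding law $P_z$ in each cell. Let $P_0$ use the group's average law $\bar P$ in each cell. All these laws share the same fits.

To check Assumption 5(c), take $|I|\le T2^{-i}$. Squared window errors are averages of the squared errors given $X_0$. Along $\mathcal J$, the values $e_j$ at least halve and the values $2^je_j$ at least double. Summing separately over $j\ge i$ and $j<i$ gives
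$$\sum_{j\in\mathcal J}e_j^2\min\{1,2^{j-i}\}^2\le\tfrac83e_i^2,$$
and the same holds for $f$. Thus (A.9) gives $f(I)\le10\kappa f_i\le f_i$.

The second term of (A.8) occurs only for $j\ge i$. In that case $i\le\ell$, so $\Gamma\le x_i$, and
$$\sum_{j\in\mathcal J,\,j\ge i}\omega_j\eta_j^2\gamma_j^22^{j-i}\le\kappa^42^{-i}\sum_{j\in\mathcal J}\frac{A_j^2}{\omega_j}\le3\kappa^42^{-i}\Gamma^2\le3\kappa^4e_i^2.$$
Minkowski's inequality gives $e(I)\le(8\kappa+11\kappa^2)e_i\le e_i$. So all the laws satisfy Assumption 5, and
$$\Psi(P_\zeta)=0,\qquad\Psi(P_0)\le-\kappa^2\Gamma/16.\tag{A.10}$$

**Lower bound.** Draw $\zeta$ uniformly. The law of $X_0$ does not depend on $\zeta$. Given baseline covariates in distinct cells, the $n$ observations have independent uniform labels, exactly as under $P_0$. Therefore
$$\mathrm{TV}\big(E_\zeta P_\zeta^n,\ P_0^n\big)\le n^2/M.\tag{A.11}$$
By (A.10), every estimator has maximal risk at least $(1-n^2/M)\kappa^2\Gamma/32$. Taking $M=2n^3$ gives $\mathcal R\gtrsim\rho$.

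For the term $n^{-1/2}$, let $p_t=\hat p_t=1$, let $X_0$ be a sign with mean $\pm n^{-1/2}/4$, and put $\hat\mu_t=X_0$ and $Y=X_0+\xi$. All window errors vanish, and Le Cam's two-point bound gives $\mathcal R\gtrsim n^{-1/2}$.

**Necessity in (b).** Suppose $\tilde\Psi$ is uniformly asymptotically normal. Then $\Pr(\tilde\Psi\le0)\to1/2$ uniformly over the $P_\zeta$, and by (A.11) also under $P_0$. Normality under $P_0$ forces $\sqrt n\,\Psi(P_0)/\sigma\to0$. Since $\sigma$ is bounded, (A.10) gives $\sqrt n\rho\to0$. ∎

### A.4 Proof of Theorem 4

**Part (a).** Here $x_j$ decreases geometrically, so $\Phi_j=x_j$. Let $\beta_j$ be the bias on the grid $\Pi_j$. Lemmas 1 and 3 give
$$|\beta_j|\lesssim x_j+\Gamma_j,\qquad|\beta_J|\lesssim\Gamma_J.\tag{A.12}$$

Put $U_j=E^*\min\{Q_j,n^{3/4}\}\le V_j^2$. The statistic $\hat U_j$ averages at least $n/2$ independent variables in $[0,n^{3/4}]$, whose mean lies in $[\epsilon U_j,U_j]$. By the multiplicative Chernoff bounds, outside an event of probability at most $(\bar J+1)\exp(-n^{1/4})$, all $j\le\bar J$ satisfy
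$$\hat U_j\le18C^2\ \Rightarrow\ U_j\le36C^2/\epsilon,\qquad\hat U_j>18C^2\ \Rightarrow\ V_j>3C.$$
The exceptional event is negligible because the score is bounded. We work on its complement.

*Case $\hat\ell\ge\ell^+$.* By (A.1),
$$\beta_j-\beta_{j-1}=-E^*\sum(r_t-r_{k-1})\Delta_{[s,k-1]},$$
where the sum runs over the blocks $[s,t]\in\Pi_{j-1}$ with second half $[k,t]$. By Cauchy–Schwarz and (A.2), the event $Q_j\le n^{3/4}$ contributes at most $x_jU_j^{1/2}/\epsilon$ in absolute value. Its complement has $P^*$-probability at most $U_jn^{-3/4}$, and the sum is always bounded by $2C\lambda/\epsilon$.

Hence $|\beta_j-\beta_{j-1}|\lesssim x_j+n^{-3/4}$ for $j\le\hat\ell$. Summing over $\ell^+<j\le\hat\ell$ and using (A.4) and (A.12) gives
$$|\beta_{\hat\ell}|\lesssim\rho+n^{-3/4}\log n.\tag{A.13}$$

*Case $\hat\ell<\ell^+$.* If $\hat\ell=\bar J$, then $\bar J<J$ and $x_{\hat\ell}\le\lambda/n$. Otherwise $V_{\hat\ell+1}>3C$, so Lemma 3(a) gives $\sum_{i\le\hat\ell+1}y_i\ge1$. Lemma 3(b) then gives
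$$x_{\hat\ell}\le\sqrt2\,\Phi_{\hat\ell+1}\lesssim\Gamma_{\hat\ell+1}\le3\rho.$$
In either situation, (A.12) again yields (A.13).

The grid is independent of the fold on which it is used, and the score is bounded. So (A.13) proves the risk bound.

For the limit distribution, note that $\hat\ell<\bar J$ implies $1\le\sum_{i\le\hat\ell+1}y_i\lesssim2^{\hat\ell/2}f_0$. Thus $2^{-\hat\ell}1\{\hat\ell<J\}\lesssim f_0^2+n^{-2}$, and (A.7) gives Assumption 3(c). The proof of Theorem 1 used Assumption 3(d) only to make the conditional bias $o(n^{-1/2})$, which (A.13) supplies.

**Part (b).** Choose powers of two $N$ with $N=o(n)$ and $N^{a-1}=o(n^{-1/2})$, which is possible because $a<1/2$. Let $T\ge4\lambda N$. Apply Lemma 4 with $\eta=1/(8N)$ and $\gamma=1/2$, and form $P_\zeta$ and $P_0$ as in A.3 with a single group. Replace the fitted means by the true nested means of $P_0$.

Under $P_0$, all $f(I)$ vanish, and (A.8) gives $e(I)\le N^{-1/2}h^a$. This law obeys the power profile with $\bar e=N^{-1/2}$, $\bar f=1/n$, and $b=0$. No two levels are separated, so $\rho\le1/n$.

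Under $P_\zeta$, (A.8) gives $e(I)\le N^{a-1}h^a$. By (A.9) with $I=[s,T]$, the nested means of $P_\zeta$ and $P_0$ differ by at most $5/\sqrt N$. Hence $f(I)\le10/\sqrt N$. These laws obey the power profile with $\bar e=N^{a-1}$, $\bar f=10/\sqrt N$, and $b=0$, for which $\rho\le\Phi_0\le N^{a-1}$.

Both profiles satisfy $\sqrt n\rho\to0$. However, the targets differ by at least $1/(256\sqrt N)$, which is of larger order than $n^{-1/2}$, while (A.11) tends to zero. ∎

### A.5 Calculations for power profiles

**Table 1.** Let $j_0\le J$ be the last level with $\bar e\,2^{(1-a)j_0}\le1$. Beyond $j_0$ we have $2^je_j=1$. No two such levels are separated, and each has $A_j\le2A_{j_0}$. Thus $\Gamma_J\le3\Gamma_{j_0}$, and restricting the definition of $\rho$ to $\ell\le j_0$ changes it by a factor of at most three.

For $\ell\le j_0$,
$$A_\ell=\bar e\bar f\,2^{\ell(1-a-b)},\qquad\Phi_\ell=\bar e\,2^{-\ell\max\{a-1/2,\,0\}}.$$
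If $a+b\ne1$, the $A_j$ are geometric, so $\Gamma_\ell\asymp\max_{j\le\ell}A_j$. The same holds for $(a,b)=(1,0)$ or $(0,1)$, where no two of these levels are separated. If $a+b=1$ and $0<a<1$, levels a sufficiently large fixed distance apart are separated, so $\Gamma_\ell\asymp(\ell+1)\bar e\bar f$. Maximizing $\min\{\Gamma_\ell,\Phi_\ell\}$ over $\ell\le j_0$ gives the table.

**Bias of the full grid.** Let $b=0$. Take constant covariates, let $Y$ be an independent random sign, and put $\hat\mu_t=(-1)^t\bar f/2$ and $\hat p_t=\pi=1-1/(2T)$. With $\eta=e_J/2$, let $p_t=\pi(1+\eta)$ for odd $t$ and $p_t=\pi/(1+\eta)$ for even $t$.

Then $e(I)\le\eta$ and $f(I)\le\bar f$ for every window, so Assumption 5 holds. The ratio $r_t$ alternates between $1+\eta$ and 1. By (A.1), the bias equals $Te_J\bar f/4$, which is of order $n^{-0.4}$ in the second example of Section 5.
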